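# Exponential lower bounds for node and layer rankings in multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $f$-eigenvector centrality of Tudisco, Arrigo and Gautier scores the nodes and the layers of a multiplex network. It depends on two exponents $\alpha>1$ and $\beta>2/(\alpha-1)$, and it is computed by a power method whose convergence rate is independent of the network. We show that this guarantee for scores has no polynomial counterpart for rankings.

For any such exponents we construct undirected, unweighted networks of bounded degree, with at most $n$ nodes and one or two layers. On them, the top $K=\Omega(n)$ nodes reported by the power method are disjoint from the true top $K$ at every step from $n$ to $2^{\Omega(n)}$. Here the method runs in exact arithmetic from the all-ones vectors. For fixed rational exponents and a fixed number of layers, we prove a matching upper bound $2^{O(n)}$ on undirected, unweighted networks.

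The most central node can also change $2^{\Omega(n)}$ times as $\alpha$ crosses any prescribed compact interval of admissible values. When degrees are unrestricted, deciding whether it changes at all is NP-hard, and for fixed rational exponents comparing two nodes is PosSLP-complete.

## 1. Introduction

Centrality measures are mostly used to put the components of a network in order. An iterative method for a centrality is therefore useful only once its iterates induce the right order. Likewise, a parameter of the model is harmless only if the order is not very sensitive to it.

Tudisco, Arrigo and Gautier [18] introduced the $f$-eigenvector centrality for the nodes and layers of a multiplex. They proved that it is uniquely defined when its two exponents satisfy $2/\beta<\alpha-1$. They also proved that a power method converges to it at a linear rate that depends on the exponents alone. They emphasize that their aim is the ranking, and they make two empirical observations about it. On their data the method stops after about two dozen iterations, and tightening the tolerance leaves the ranking unchanged. Moreover, the ranking barely moves as $\alpha$ goes from $2.1$ to $10$. We determine how much of this behaviour can be guaranteed in general.

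Our main result is that convergence in rank takes $2^{\Theta(n)}$ iterations in the worst case on undirected, unweighted multiplexes with $n$ nodes, when the exponents are fixed rationals and the number of layers is fixed. The lower bound does not need rationality, and it holds however small the contraction ratio is. One network of bounded degree serves for all $\alpha$ in a given compact interval and all admissible $\beta$. For exponentially many consecutive steps the method reports the same set of $\Omega(n)$ top nodes, and none of them belongs there. In the two-layer version it also reports the wrong top layer.

We then show that the dependence of the ranking on $\alpha$ can be programmed. Inside any prescribed interval of admissible values, the top node and the top layer can change exponentially often. The top $m$ nodes of a network of size polynomial in $m$ can take all $m!$ orders. The same construction gives hardness results that apply to every algorithm.

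These are worst-case statements about exact rankings. The score differences in our examples are extremely small. For the main result this is unavoidable, since the bound in [18] rules out slow convergence in rank when the scores are well separated.

Section 2 fixes the notation and states the results that we use. Section 3 discusses earlier work. Section 4 contains the construction, the theorems and their proofs.

## 2. Background

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector.

### Multiplex networks and the $f$-eigenvector centrality

A multiplex with $n$ nodes and $L$ layers is given by a tensor $\mathcal A=(\mathcal A_{ij\ell})$ whose $\ell$th slice is the adjacency matrix of layer $\ell$. We call it *simple* if its layers are undirected, unweighted, loopless and nonempty, and every node has an edge in some layer. Degrees and connectedness refer to the union of the layers.

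Call $(\alpha,\beta)$ *admissible* if $\alpha>1$ and $\beta>2/(\alpha-1)$. Let

$$
f_1(\mathbf x,\mathbf t)_i=\Big(\sum_{j,\ell}\mathcal A_{ij\ell}x_jt_\ell\Big)^{1/\alpha},\qquad
f_2(\mathbf x,\mathbf t)_\ell=\Big(\sum_{i,j}\mathcal A_{ij\ell}x_ix_j\Big)^{1/\beta}.
$$

The *power method* starts at $(\mathbf 1,\mathbf 1)$. At each step it applies $f=(f_1,f_2)$ and rescales both vectors to have sum one. For admissible exponents the spectral radius $\rho$ of

$$
\Theta=\begin{bmatrix}1/\alpha&1/\alpha\\ 2/\beta&0\end{bmatrix}
$$

is less than one.

**Theorem 2.1** ([18, Section 4], specialized to simple multiplexes). *For admissible exponents there is a unique pair of positive vectors $\mathbf x^*,\mathbf t^*$, each of sum one, such that $f_1(\mathbf x^*,\mathbf t^*)$ is proportional to $\mathbf x^*$ and $f_2(\mathbf x^*,\mathbf t^*)$ is proportional to $\mathbf t^*$. For $k\ge1$, the iterates of the power method satisfy*

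$$
\|(\mathbf x^{(k)},\mathbf t^{(k)})-(\mathbf x^*,\mathbf t^*)\|\le\frac{\rho^k}{1-\rho}\Big(\ln(nL)+\frac2\beta\ln n\Big).
$$

The centrality of node $i$ is $x_i^*$, and that of layer $\ell$ is $t^*_\ell$. The method has *converged in rank* by step $k_0$ if every strict inequality between two node centralities, or between two layer centralities, holds for the iterates at all steps $k\ge k_0$.

### Tools from real algebraic geometry and complexity

**Theorem 2.2** (a special case of [12, Theorem 1]). *Suppose that $m$ polynomial equations and non-strict inequalities in $\nu\ge2$ real variables define a single point. Suppose that these polynomials and a further polynomial $P$ have integer coefficients of modulus at most $H$, and degrees bounded by an even integer $\delta$. Then the value of $P$ at that point is zero or has modulus at least*

$$
\big(2^{4-\nu/2}\max\{H,2\nu+2m\}\,\delta^\nu\big)^{-\nu2^\nu\delta^\nu}.
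$$

**Theorem 2.3** (Khovanskii [13]). *Consider $\nu$ equations in $\nu$ real unknowns. Suppose that they are polynomials of degrees $\delta_1,\dots,\delta_\nu$ in the unknowns and in $k$ exponentials of real linear forms. Then they have at most $2^{k(k-1)/2}(1+\sum_i\delta_i)^k\prod_i\delta_i$ nondegenerate solutions.*

A *straight-line program* computes from the constant $1$, and possibly a variable, by additions, subtractions and multiplications. PosSLP is the problem of deciding whether a program without variables outputs a positive integer [1]. It captures polynomial-time computation with exact unit-cost arithmetic, and it is not known to be in NP.

## 3. Related works

Theorem 2.1 belongs to the Perron–Frobenius theory of multi-homogeneous maps developed by Gautier, Tudisco and Hein [10, 11]. Nonlinear iterations have also been analysed for hypergraph centralities [19], core–periphery scores in multiplexes [2] and Fitness Centrality [7]. These analyses concern the convergence of scores. We know of no earlier worst-case bound for convergence in rank of the $f$-eigenvector centrality.

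The closest results concern linear measures. Peserico and Pretto [15] showed that HITS can need exponentially many iterations to converge in rank. However, HITS has no contraction ratio independent of the graph, and its scores can converge slowly too. The linear measure that shares the uniform rate of Theorem 2.1 is PageRank. For a fixed rational damping factor and uniform teleportation on an unweighted graph, Cramer's rule shows that distinct PageRank scores differ by at least $n^{-O(n)}$. Thus $O(n\log n)$ iterations give convergence in rank, and Theorem 4.4 below separates the two measures exponentially.

Bressan and Peserico [4] constructed graphs whose top $m$ nodes take all $m!$ orders as the PageRank damping factor crosses a short interval. Such graphs must be very large. Again by Cramer's rule, two nodes exchange places at most $n-1$ times, which forces $n\ge(m-2)!$. Corollary 4.9 obtains the same effect for the $f$-eigenvector centrality with polynomially many nodes. Control of the PageRank order through the personalization vector is studied in [6].

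We borrow several ideas.

- Our gate is a variant of the parity gadget of Cai, Fürer and Immerman [5], used here to multiply real numbers.
- Repeated squaring is the standard source of doubly exponentially small gaps; see [12, Example 13].
- Encoding satisfiability in a univariate polynomial goes back to Plaisted [16]. Perrucci and Sabia [14] did so with Chebyshev polynomials.
- The use of Newton's method to reduce a comparison to PosSLP follows [1, 8].

## 4. Main results

Fix an interval $I=[\alpha_0,\alpha_1]$ with $1<\alpha_0<\alpha_1$. We assume that $\alpha\in I$ and that $(\alpha,\beta)$ is admissible, and we write $h=1/\alpha$. Unless stated otherwise, implied constants depend only on $I$.

### 4.1. Networks that multiply

We store a real number as the difference between the scores of two nodes. Since edges are undirected, every part of the network acts back on its inputs. The gates below are balanced so that differences interact only through products, which keeps this feedback small.

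A *circuit* consists of a finite set of *registers* and a list of *gates*. A gate $g$ is a set of three distinct registers with an integer weight $c_g$, where $|c_g|\le2$. Some registers are designated as *outputs*. Some pairwise disjoint sets of one or two non-output registers are designated as *sources*.

Suppose that every register lies in at most $D\ge1$ gates. Take an integer $r\ge C_0D$, where $C_0$ is a sufficiently large constant, and set $d=r^2$. Define a graph $G$ as follows.

- Each register $X$ has two nodes $X^+$ and $X^-$, called *hubs*. Each of them has $d_X$ pendant leaves, where $d_X=d+r$ for outputs and $d_X=d$ otherwise.
- For each gate $g=\{X,Y,Z\}$ and each triple of signs $\sigma,\sigma',\sigma''$, there are $2-c_g\sigma\sigma'\sigma''$ nodes adjacent exactly to $X^\sigma$, $Y^{\sigma'}$ and $Z^{\sigma''}$.
- For each source $S$ there is one node adjacent exactly to the hubs $X^+$ with $X\in S$.

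The *one-layer network* of the circuit is $G$. The *two-layer network* has layers named $+$ and $-$, both containing $G$. In addition, each output hub $W^\sigma$ receives a new neighbour, its *tag*, to which it is joined in layer $\sigma$ only. Both networks are simple. They are connected whenever the gates connect the registers, as they will in all our circuits.

Rescaling $\mathbf x$ or $\mathbf t$ only rescales later iterates, so it does not affect rankings. For these networks we therefore keep $\mathbf t^{(k)}$ of sum one, also for $k=0$, and use

$$
\mathbf x^{(0)}=\mathbf 1,\qquad \mathbf x^{(k+1)}=f_1(\mathbf x^{(k)},\mathbf t^{(k)}).
$$

Every edge of $G$ then has total weight one in $f_1$. We scale the centrality so that $\mathbf x=f_1(\mathbf x,\mathbf t^*)$, and regard it as step $k=\infty$.

Let $\xi_k$ be the score of the centre of an isolated star with $d$ leaves:

$$
\xi_0=1,\qquad \xi_1=d^h,\qquad \xi_{k+2}^\alpha=d\,\xi_k^h,\qquad \xi_\infty=d^{1/(\alpha-h)}.
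$$

For a hub $v$ and a register $X$, put

$$
y_v^{(k)}=x_v^{(k)}/\xi_k,\qquad a_X^{(k)}=y_{X^+}^{(k)}-y_{X^-}^{(k)}.
$$

Quantities without a step index are taken at step $k$. Every edge joins a hub to a non-hub. Hence for $v=X^\sigma$ and $0\le k\le\infty$,

$$
(y_v^{(k+2)})^\alpha=\frac{d_X}{d}y_v^h+\frac1d\sum_{g=\{X,Y,Z\}}\ \sum_{\sigma',\sigma''}(2-c_g\sigma\sigma'\sigma'')\big(y_v+y_{Y^{\sigma'}}+y_{Z^{\sigma''}}\big)^h+\frac{e_v}{d}.\tag{4.1}
$$

Here $e_v=(\sum_{Y\in S}y_{Y^+})^h$ if $v$ is adjacent to the node of a source $S$, and $e_v=t_\sigma^{(k+1)}(t_\sigma^{(k)}y_v)^h$ if $v$ has a tag. Otherwise $e_v=0$.

**Lemma 4.1.** *At every step, all hubs satisfy $1\le y_v\le1+O(1/r)$. For $1\le k\le\infty$, every output hub has a larger score than every node that is not an output hub.*

*Proof.* Let $M_k$ be the largest $y_v^{(k)}$. The last two terms of (4.1) add up to at most $27DM_k^h/d$. Thus $M_{k+2}^\alpha\le(1+2/r)M_k^h$. Moreover $M_0=1$, and $(y_v^{(1)})^\alpha$ is the weighted degree of $v$ divided by $d$. By induction, or directly for $k=\infty$,

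$$
M_k\le(1+2/r)^{1/(\alpha-h)}\le2 .
$$

Keeping only the first term of (4.1) gives $y_v\ge1$. For output hubs and $k\ge1$ it gives $y_v\ge(1+1/r)^h$.

Any other hub satisfies $(y_v^{(k+2)})^\alpha\le(1+54D/d)\,y_v^h$. Therefore

$$
y_v\le\big(1+54/(C_0r)\big)^{1/(\alpha-h)}<(1+1/r)^h .
$$

Finally, a non-hub has score at most $(6\xi_{k-1})^h$. This is less than $\xi_k$, because $\xi_k\ge\max\{\xi_{k-1},d^h\}$ and $d$ is large. ∎

We write $\langle c\rangle$ for a number of the form $c(1+O(1/r))$, which may differ between occurrences and between steps.

Separate the part of (4.1) that involves the gate weights, and apply the mean value theorem twice to each mixed difference. This gives the exact identity

$$
(y_v^{(k+2)})^\alpha=\Psi_X(y_v)+\frac{\sigma\Gamma_v+e_v}{d},\qquad
\Gamma_v=\sum_{g=\{X,Y,Z\}}c_g\gamma_{g,v}\,a_Ya_Z,\tag{4.2}
$$

where

$$
\Psi_X(y)=\frac{d_X}{d}y^h+\frac2d\sum_{g=\{X,Y,Z\}}\ \sum_{\sigma',\sigma''}\big(y+y_{Y^{\sigma'}}+y_{Z^{\sigma''}}\big)^h .
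$$

The coefficient is $\gamma_{g,v}=h(1-h)\zeta^{h-2}$, with $\zeta$ in the convex hull of the four numbers $y_v+y_{Y^{\sigma'}}+y_{Z^{\sigma''}}$. By Lemma 4.1, $\gamma_{g,v}=\langle h(1-h)3^{h-2}\rangle$. On the range of the hub values, $\Psi_X'=\langle h\rangle$ and $\Psi_X''=O(1)$.

Set $\theta=h^2$ and $\kappa=1-\theta$. Define the *signal* $b_X$ of a register, and a constant $\varepsilon$, by

$$
b_X=\frac{2h^2(1-h)3^{h-2}}{\kappa d}\,a_X,\qquad
\varepsilon=\frac{2h^3(1-h)3^{h-2}}{\kappa^2d^2}.
$$

Every signal is $O(r^{-3})$, and $\varepsilon$ is of exact order $r^{-4}$.

**Lemma 4.2.** *For $0\le k\le\infty$,*

$$
b_X^{(k+2)}=\langle\theta\rangle b_X+\sum_{g=\{X,Y,Z\}}c_g\langle\kappa\rangle b_Yb_Z+\langle\kappa\varepsilon\rangle(e_{X^+}-e_{X^-}).\tag{4.3}
$$

*All signals vanish at step $0$. At step $1$ the signal is $\langle\kappa\varepsilon\rangle$ for registers in a source, and zero for all other registers.*

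*Proof.* Subtract (4.2) for $X^-$ from (4.2) for $X^+$. The left side becomes $\langle\alpha\rangle a_X^{(k+2)}$, and the first term on the right becomes $\langle h\rangle a_X$. Rescaling gives (4.3). For step $1$, note that a gate gives each of its six hubs exactly eight neighbours, and that all tag edges initially have the same weight. ∎

The next lemma controls the influence of the layer centralities on the outputs.

**Lemma 4.3.** *Let $k=\infty$, and let $\sigma$ be a sign.*

1. *Suppose that $\sigma\Gamma_v>0$ for all output hubs $v$. Then $\sigma a_W>0$ for all outputs $W$, and in the two-layer network $t_\sigma>t_{-\sigma}$.*
2. *In the two-layer network, $|t_+-t_-|=O(\max_v|\Gamma_v|/d)$, where $v$ ranges over the output hubs.*

*Proof.* For every output $W$, subtracting the two instances of (4.2) gives

$$
\langle\alpha-h\rangle\,d\,a_W=\Gamma_{W^+}+\Gamma_{W^-}+(t_+^{1+h}-t_-^{1+h})\,y_{W^-}^h.\tag{4.4}
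$$

With one layer the last term is absent, and we are done.

With two layers, the tag of $W^\pm$ has score $(t_\pm x_{W^\pm})^h$. Let $E$ be the quadratic form of the adjacency matrix of $G$, evaluated at $\mathbf x$. For some $\lambda>0$ the layer equations read

$$
\lambda t_\pm^{\beta-h}-Et_\pm^{-h}=2\sum_Wx_{W^\pm}^{1+h}.
$$

Admissibility gives $0<(1+h)/(\beta-h)<\alpha-1$.

Suppose that $t_+\le t_-$. Then the left side for the sign $-$ is at least $(t_-/t_+)^{\beta-h}$ times the left side for the sign $+$. Hence some output $W$ satisfies

$$
1\le t_-/t_+\le(y_{W^-}/y_{W^+})^{\alpha-1}.
$$

For this $W$ we have $a_W\le0$ and $t_--t_+=O(|a_W|)$. The last term of (4.4) can then be absorbed on the left, so that

$$
\Gamma_{W^+}+\Gamma_{W^-}=\langle\alpha-h\rangle\,d\,a_W\le0 .
$$

This proves (2) in the present case. It also shows that $t_+>t_-$ whenever all $\Gamma_v$ are positive, and then (4.4) gives $a_W>0$ for every output. The remaining cases follow by exchanging the signs. ∎

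### 4.2. Convergence in rank

The lower bound rests on what switching theory calls a hazard. We compute $\varepsilon^4$ once as $\varepsilon^2\cdot\varepsilon^2$ and once as $\varepsilon\cdot\varepsilon^3$, and we subtract the results. They nearly cancel in the limit. During the iteration, however, the second one arrives two steps late, which produces a short pulse. Repeated squaring makes this pulse doubly exponentially larger than the signal that decides the true ranking. The outputs forget it only at a geometric rate.

**Theorem 4.4.** *There are constants $c,\Delta>0$, depending only on $I$, with the following property. For every sufficiently large $n$ and for $L\in\{1,2\}$, there is a connected simple multiplex with $L$ layers, at most $n$ nodes and maximum degree at most $\Delta$. It has disjoint sets $V^+,V^-$ of $K\ge cn$ nodes each, such that for all admissible $(\alpha,\beta)$ with $\alpha\in I$:*

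1. *every node in $V^-$ has larger centrality than every node outside $V^-$;*
2. *at every step $k$ of the power method with $n\le k\le2^{cn}$, every node in $V^+$ has a larger score than every node outside $V^+$;*
3. *if $L=2$, then $t_-^*>t_+^*$, whereas $t_+^{(k)}>t_-^{(k)}$ at all these steps.*

*Proof.* **The circuit.** Let $m\ge4$, and put

$$
K=2^{\lfloor\log_2m\rfloor},\qquad H=\big\lceil2^{14}(1-\alpha_0^{-2})^{-8}\big\rceil .
$$

Take a rooted tree with levels $2,\dots,m$, consisting of a path followed by a complete binary tree with $K$ leaves. It has at most $3m$ vertices.

Introduce registers $Q_0,Q_1,U$, and registers $P_\nu,Q_\nu$ for each tree vertex $\nu$. Those of the root are called $P_2,Q_2$. Each of these registers has a primed twin. Each leaf $\nu$ also has an output register $W_\nu$. The sources are $\{Q_0\}$ and $\{Q_0'\}$.

Include the following gates, together with their images under the exchange of all twins:

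- $\{Q_0,Q_0',Q_1\}$, $\{Q_1,Q_1',Q_2\}$ and $\{Q_0,Q_1,U\}$, of weight $1$;
- $H$ copies of $\{Q_1,Q_1',P_2\}$ of weight $1$, and $H$ copies of $\{Q_0,U,P_2\}$ of weight $-1$;
- $\{P_\nu,P_\nu',P_\mu\}$ and $\{Q_\nu,Q_\nu',Q_\mu\}$, of weight $1$, whenever $\mu$ is a child of $\nu$.

Finally, for each leaf $\nu$ add one gate $\{P_\nu,P_\nu',W_\nu\}$ of weight $1$ and one gate $\{Q_\nu,Q_\nu',W_\nu\}$ of weight $-1$.

Here $D=O(1)$, and we take $r$ to be a sufficiently large constant. The network then has bounded degree and $O(m)$ nodes. Let $V^\pm$ consist of the hubs $W_\nu^\pm$.

**The recurrences.** The exchange of twins and the automorphisms of the rooted tree induce automorphisms of the network. Hence a signal depends only on the letter and the level of its register. Denote the signals by $q_j,u,p_j,w$, and set them to zero at step $-1$. Let $e=e_{W_\nu^+}-e_{W_\nu^-}$, which is also taken to be zero at step $-1$. We claim that, for $-1\le k\le\infty$,

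$$
\begin{aligned}
q_0^{(k+2)}&=\langle\theta\rangle q_0+\langle\kappa\rangle\varepsilon,\\
q_j^{(k+2)}&=\langle\theta\rangle q_j+\langle\kappa\rangle q_{j-1}^2&&(1\le j\le m),\\
u^{(k+2)}&=\langle\theta\rangle u+\langle\kappa\rangle q_0q_1,\\
p_2^{(k+2)}&=\langle\theta\rangle p_2+H\langle\kappa\rangle q_1^2-H\langle\kappa\rangle q_0u,\\
p_j^{(k+2)}&=\langle\theta\rangle p_j+\langle\kappa\rangle p_{j-1}^2&&(3\le j\le m),\\
w^{(k+2)}&=\langle\theta\rangle w+\langle\kappa\rangle p_m^2-\langle\kappa\rangle q_m^2+\langle\kappa\varepsilon\rangle e.
\end{aligned}\tag{4.5}
$$

We start from Lemma 4.2. A gate containing both $X$ and its twin contributes $O(r^{-3})b_X$ to the equation of $X$, and this is absorbed in $\langle\theta\rangle b_X$. In the equation of $Q_0$, every product of two signals is $O(r^{-6})=O(\varepsilon/r^2)$, and this is absorbed in the source term. In particular, $q_0$ is positive and of exact order $\varepsilon$ for $k\ge1$.

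Two terms remain: a multiple of $q_0u$ in the equation of $Q_1$, and a multiple of $q_0p_2$ in that of $U$. Let $\Lambda=O(r^{-3})$ be the supremum of $|q_1|,|u|,|p_2|$ over all steps. Their equations give $\Lambda=O(\varepsilon^2+\varepsilon\Lambda+\Lambda^2)$, so $\Lambda=O(\varepsilon^2)$. Thus $q_0u=O(\varepsilon)q_0^2$, which disposes of the first term.

It follows that $q_1$ is of exact order $\varepsilon^2$ for $k\ge3$. The equation of $P_2$ gives $p_2=O(\varepsilon^3)$, and $p_2=0$ for $k\le2$. Hence $q_0p_2=O(\varepsilon)q_0q_1$, which disposes of the second term and proves (4.5).

For large $r$, the coefficients in (4.5) satisfy

$$
\langle\theta\rangle\ge\theta/2,\qquad \kappa/2\le\langle\kappa\rangle\le1,\qquad 2\langle\theta\rangle+\langle\kappa\rangle\le2.\tag{4.6}
$$

**The limit.** At $k=\infty$, (4.5) gives $q_0=\langle\varepsilon\rangle$, $q_1=\langle\varepsilon^2\rangle$ and $u=\langle\varepsilon^3\rangle$. Consequently $p_2=O(\varepsilon^4/r)$, and $2|p_2|\le(\varepsilon/8)^4$ for large $r$. Along the two chains we have $q_j=\langle1\rangle q_{j-1}^2$ and $p_j=\langle1\rangle p_{j-1}^2$. Induction yields

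$$
q_m/2\ge(\varepsilon/4)^{2^m},\qquad 2|p_m|\le(\varepsilon/8)^{2^m}.
$$

So $\Gamma_v<0$ at every output hub. Lemmas 4.1 and 4.3 now prove (1) and the first part of (3).

**The pulse.** By (4.5), $q_j$ and $p_j$ vanish for $k\le2j$, and $u$ vanishes for $k\le4$. For $i\in\{1,2\}$ we obtain in turn

$$
q_0^{(i)}=\langle\kappa\varepsilon\rangle,\qquad
q_1^{(2+i)}=\langle\kappa^3\varepsilon^2\rangle,\qquad
p_2^{(4+i)}=\langle H\kappa^7\varepsilon^4\rangle .
$$

The numbers $\pi_j=\frac\kappa2p_j^{(2j+i)}$ satisfy $\pi_{j+1}\ge\pi_j^2$, and the choice of $H$ gives $\pi_2\ge(8\varepsilon)^4$. Hence $\pi_m\ge(8\varepsilon)^{2^m}$. On the other hand, (4.6) gives $2\sup_kq_j\le(4\varepsilon)^{2^j}$ by induction on $j$.

Put $M=2^{m+1}$ and $B=(4\varepsilon)^M$. In the last line of (4.5), the term $\langle\kappa\rangle q_m^2$ is at most $B$ at every step. The term $\langle\kappa\rangle p_m^2$ is at least $2^MB$ at steps $2m+1$ and $2m+2$.

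**The decay.** With one layer, $e=0$. With two layers, suppose that $w\ge0$ at all steps up to $k$. The updates of tags and layers are monotone, and they are the same for both signs. By induction, at all steps up to $k+1$ the $+$ tags score at least as much as the $-$ tags, and $t_+\ge t_-$. Thus $e\ge0$ at step $k$. If $w$ has been zero throughout, then $e=0$. If $w^{(k)}>0$, then $t_+^{(k+1)}>t_-^{(k+1)}$.

It follows that $w=0$ up to step $2m+2$, and that $w\ge(2^M-1)B$ at the next two steps. As long as $w$ has stayed nonnegative, (4.5) gives $w^{(k+2)}\ge\frac\theta2w^{(k)}-B$. Therefore

$$
w^{(k+2)}+2B\ge\tfrac\theta2\big(w^{(k)}+2B\big).
$$

By induction on the step,

$$
w^{(2m+2+i+2l)}+2B\ge(\theta/2)^l\,2^MB\ge4B
\qquad\text{for } i\in\{1,2\},\quad 0\le l\le\frac{M-2}{\log_2(2\alpha_1^2)} .
$$

So $w>0$ for $\Omega(2^m)$ consecutive steps, starting at step $2m+3$. Choose $m$ to be a sufficiently small constant fraction of $n$. Lemma 4.1 then gives (2), and the observation on $t_\pm$ gives the rest of (3). ∎

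The rankings in [18] are compared by their top $K$ intersection similarity [9]. Throughout the steps in Theorem 4.4, this quantity takes its worst possible value, $1$, between the computed ranking and the true one.

We now turn to the upper bound. In the next two statements, constants depend on $\alpha$ and $\beta$.

**Lemma 4.5.** *For a simple multiplex and admissible exponents, $f$ has a unique positive fixed point $(\hat{\mathbf x},\hat{\mathbf t})$. Its two parts are multiples of $\mathbf x^*$ and $\mathbf t^*$, its entries lie in $[1,(nL)^{O(1)}]$, and it depends analytically on $\alpha$. The Jacobian $\mathcal J$ of $\mathbf z\mapsto\log f(\exp\mathbf z)$ has norm $\rho$ at every point, in a weighted maximum norm whose weights depend only on $\alpha$ and $\beta$.*

*Proof.* The conditions on the two scale factors are linear in their logarithms, with matrix $\mathrm{Id}-\Theta$. This matrix is invertible, so existence and uniqueness follow from Theorem 2.1.

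The extreme entries satisfy

$$
\hat x_{\min}^{\alpha-1}\ge\hat t_{\min},\qquad \hat t_{\min}^{\beta}\ge\hat x_{\min}^2,\qquad
\hat x_{\max}^{\alpha-1}\le nL\,\hat t_{\max},\qquad \hat t_{\max}^{\beta}\le n^2\hat x_{\max}^2 .
$$

Since $\beta(\alpha-1)>2$, these inequalities give the stated bounds.

The matrix $\mathcal J$ is nonnegative, and the row sums of its four blocks are the entries of $\Theta$. Weighting the blocks by the Perron vector of $\Theta$ gives norm $\rho$. Analyticity follows from the implicit function theorem. ∎

**Theorem 4.6.** *Fix admissible rational exponents. On every simple multiplex, two distinct node centralities, or two distinct layer centralities, differ by at least $2^{-2^{O(n+L)}}$. The power method converges in rank within $2^{O(n+L)}$ steps. For each fixed $L$, the worst case over simple multiplexes with at most $n$ nodes is $2^{\Theta(n)}$ steps.*

*Proof.* Let $q$ be a common denominator of $\alpha$ and $\beta$. Substitute $\hat x_i=u_i^q$ and $\hat t_\ell=v_\ell^q$. The fixed point equations become

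$$
u_i^{q\alpha}=\sum_{j,\ell}\mathcal A_{ij\ell}u_j^qv_\ell^q,\qquad
v_\ell^{q\beta}=\sum_{i,j}\mathcal A_{ij\ell}u_i^qu_j^q.\tag{4.7}
$$

These polynomials have bounded degree and integer coefficients of modulus at most $2$. By Lemma 4.5, together with the inequalities $u_i,v_\ell\ge1$ they define a single point.

Apply Theorem 2.2 to $u_i^q-u_j^q$ and to $v_\ell^q-v_{\ell'}^q$. Normalizing to sum one costs only a polynomial factor, so the gap bound follows. Theorem 2.1 converts it into the bound on the number of steps.

For the lower bound, use Theorem 4.4 with $I=[\alpha,\alpha+1]$. For $L>2$, take $L$ identical copies of the single layer, which leaves all node rankings unchanged. ∎

### 4.3. Dependence on the exponent

We next make the network evaluate a prescribed polynomial. Relative errors of order $1/r$ are too large for this purpose. We remove them by giving all registers of a level the same surroundings, so that their errors become a common factor.

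A *scheme* of width $N\ge2$ and depth $s\ge1$ is a sequence of $s$ maps $\mathbb R^N\to\mathbb R^N$ of the form

$$
\Phi(\mathbf z)_l=\sum_{i,i'}c_{ii'l}\,z_iz_{i'},\qquad c_{ii'l}\in\{0,\pm1,\pm2\}.
$$

Applying them in order to $\mathbf z^0=(1,\tau,0,\dots,0)$ gives vectors $\mathbf z^1,\dots,\mathbf z^s$. The *outputs* $F_1(\tau),\dots,F_m(\tau)$ are the first $m$ coordinates of $\mathbf z^s$.

A straight-line program of length $s$ with $m$ outputs yields a scheme of width and depth $O(s+m)$. Indeed, we keep $z_1=1$ until the last map, give each computed value its own coordinate, and multiply all linear terms by $z_1$.

**Theorem 4.7.** *There are numbers $0<\tau_0<\tau_1<1$, depending only on $I$, with the following property. From a scheme and $L\in\{1,2\}$ one can construct, in polynomial time, a connected simple multiplex with $L$ layers, $O((s+N)N^5)$ nodes, maximum degree $O(N^4)$, and distinguished nodes $W_1^\pm,\dots,W_m^\pm$.*

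*For each $\beta>2/(\alpha_0-1)$ there is a continuous function $\tau:I\to(0,1)$ with $\tau(\alpha_0)\le\tau_0$ and $\tau(\alpha_1)\ge\tau_1$, such that the following hold for every $\alpha\in I$.*

1. *If $F_l(\tau(\alpha))\ge F_{l'}(\tau(\alpha))+\frac12$, then $W_l^+$ is strictly more central than $W_{l'}^+$.*
2. *If $\sigma F_l(\tau(\alpha))\ge\frac12$ for all $l$, then $W_1^\sigma,\dots,W_m^\sigma$ are strictly more central than all other nodes. If moreover $L=2$, then $t_\sigma^*>t_{-\sigma}^*$.*

*Proof.* **The circuit.** Put $R=s+N+3$ and $J=R+s$. Precede the scheme by $R$ copies of the map $\mathbf z\mapsto(z_1^2,z_1z_2,0,\dots,0)$. Call the resulting maps $\Phi_1,\dots,\Phi_J$, with coefficients $c^j_{ii'l}$.

Each level $0\le j<J$ has registers $X_{j,i}$ and $X'_{j,i}$ for $i\le N$. Level $J$ has the outputs $W_l=X_{J,l}=X'_{J,l}$ for $l\le m$. For $1\le j\le J$ and all indices, include the two gates

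$$
\{X_{j-1,i},X'_{j-1,i'},X_{j,l}\},\qquad\{X'_{j-1,i},X_{j-1,i'},X'_{j,l}\}
$$

with weight $c^j_{ii'l}$, *even when this weight is zero*. The sources are $\{X_{0,1},X'_{0,1}\}$, $\{X_{0,2}\}$ and $\{X'_{0,2}\}$.

Choose a constant $0<\eta\le1/100$ so small that $2^{-1/\alpha_1}+9\eta<1$ and

$$
\tau_0:=2^{-1/\alpha_0}+9\eta<\tau_1:=2^{-1/\alpha_1}-9\eta .
$$

We have $D\le3N^2$. Take $r=C_1N^2$, with $C_1$ sufficiently large in terms of $I$ and $\eta$. The bounds on size and degree follow.

From now on $k=\infty$. Exchanging primed and unprimed registers is an automorphism, so twins have equal scores. Let $\mathbf a_j=(a_{X_{j,i}})_i$.

**Accuracy of the gates.** All the listed gates are present regardless of their weights. Hence $\Psi_X$ is the same function $\Psi_j$ for all registers of level $j$. Put $\phi_j(y)=y^\alpha-\Psi_j(y)$. On the range of the hub values, $\phi_j'=\langle\alpha-h\rangle$ and $\phi_j''=O(1)$.

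For a hub $v$ of sign $\sigma$ on level $j\ge1$, equation (4.2) reads

$$
\phi_j(y_v)=\sigma\Gamma_v/d\quad(j<J),\qquad\quad \phi_J^\sigma(y_v)=\sigma\Gamma_v/d\quad(j=J).\tag{4.8}
$$

Here $\phi_J^\sigma=\phi_J$ for one layer, and $\phi_J^\sigma(y)=\phi_J(y)-t_\sigma^{1+h}y^h/d$ for two layers. Both functions $\phi_J^\pm$ also have derivative $\langle\alpha-h\rangle>0$.

Let $\omega_j$ be the difference between the largest and the smallest $y_v$ on level $j$, and set $\omega_{J+1}=0$. Then $\|\mathbf a_j\|\le\omega_j=O(1/r)$. By (4.8), and by Lemma 4.3(2) when $j=J$,

$$
\omega_j=O(N^2/d)\big(\|\mathbf a_{j-1}\|^2+\omega_j\omega_{j+1}\big)\qquad(1\le j\le J).
$$

Since $N^2/d\le1/r$, we deduce

$$
\omega_j\le\|\mathbf a_{j-1}\|^2\le\omega_{j-1}^2,\qquad\text{and hence}\qquad\omega_j\le\omega_0^{2^j}.\tag{4.9}
$$

Consider the gates between levels $j-1$ and $j$. Their coefficients $\gamma_{g,v}$ agree up to a factor $1+O(\omega_{j-1})$. The gates between levels $j$ and $j+1$ contribute $O(N^2\omega_j\omega_{j+1})$ to $\Gamma_v$. Using (4.9), we find a number $\gamma_j>0$, common to the whole level, such that

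$$
\Gamma_v=\gamma_j\Big(\Phi_j(\mathbf a_{j-1})_l+O(N^2\omega_{j-1})\|\mathbf a_{j-1}\|^2\Big)\qquad\text{for }v=X_{j,l}^\pm.\tag{4.10}
$$

For $j<J$, subtract the two equations (4.8) of each register. Across level $j$, the derivative $\phi_j'$ is constant up to a factor $1+O(\omega_j)$. Hence the entries of $\mathbf a_j$ also have the form (4.10), with another common factor $\gamma_j'>0$.

Since $N^2\omega_0=O(1/C_1)$, (4.9) allows us to bound each factor $O(N^2\omega_{j-1})$ by $\eta^{2^{j-1}}$. In particular,

$$
\big\|\mathbf a_j/\gamma_j'-\Phi_j(\mathbf a_{j-1})\big\|\le\eta^{2^{j-1}}\|\mathbf a_{j-1}\|^2\qquad(1\le j<J).\tag{4.11}
$$

**The first $R$ levels.** On level $0$, the gate terms in (4.3) add up to $O(N^2r^{-6})=O(\varepsilon/r)$. The signals there are therefore $\varepsilon(2^h,1,0,\dots,0)+O(\varepsilon/r)$. Let $\bar{\mathbf a}_j$ denote $\mathbf a_j$ divided by its first entry. Then $\bar{\mathbf a}_0$ is within $\eta$ of $(1,2^{-h},0,\dots,0)$.

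For $1\le j\le R$, induction with (4.11) shows that the first entry of $\mathbf a_j$ is positive, that $\|\bar{\mathbf a}_j\|=1$, and that

$$
\|\bar{\mathbf a}_j-(1,\bar a_{j-1,2},0,\dots,0)\|\le4\eta^{2^{j-1}},\qquad|\bar a_{j,2}-2^{-h}|\le9\eta .
$$

The second inequality follows from the first by summation.

Define $\tau(\alpha)=\bar a_{R,2}$. It is continuous by Lemma 4.5, and it has the required range and endpoint bounds. With $\delta=4\eta^{2^{R-1}}$, the vector $\bar{\mathbf a}_R$ is within $\delta$ of $\mathbf z^0=(1,\tau(\alpha),0,\dots,0)$.

**The last $s$ levels.** Put $\tilde{\mathbf z}^0=\bar{\mathbf a}_R$. By (4.11) and homogeneity, there are positive multiples $\tilde{\mathbf z}^i$ of $\mathbf a_{R+i}$ with

$$
\|\tilde{\mathbf z}^{i}-\Phi_{R+i}(\tilde{\mathbf z}^{i-1})\|\le\delta\|\tilde{\mathbf z}^{i-1}\|^2\qquad(1\le i<s).
$$

By (4.10), the same holds for $i=s$ in the first $m$ coordinates, with $\tilde z^s_l=\Gamma_{W_l^\sigma}/\gamma$. Here $\sigma$ is either sign, and $\gamma>0$ depends on neither $l$ nor $\sigma$.

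On the ball of radius $Z$, each $\Phi_j$ is bounded by $2N^2Z^2$ and has Lipschitz constant at most $4N^2Z$. Put $Z_i=(8N^2)^{2^i-1}$. Induction gives

$$
\|\mathbf z^i\|\le Z_i,\qquad \|\tilde{\mathbf z}^i\|\le Z_i,\qquad\|\tilde{\mathbf z}^i-\mathbf z^i\|\le\delta Z_i .
$$

By the choice of $R$, we have $\delta Z_s\le4\cdot2^{-2^R}2^{4N2^s}<1/4$. Therefore

$$
\big|\Gamma_{W_l^\pm}/\gamma-F_l(\tau(\alpha))\big|<\tfrac14 .
$$

Statement (1) follows from (4.8), because $\phi_J^+$ is increasing.

For (2), suppose that $\sigma=+$; the other sign is symmetric. Then $\Gamma_v>0$ at all output hubs. With two layers, Lemma 4.3 gives $t_+>t_-$. In both cases, for all $l$ and $l'$,

$$
\phi_J^+(y_{W_l^+})>0>\phi_J^-(y_{W_{l'}^-})\ge\phi_J^+(y_{W_{l'}^-}).
$$

So every $W_l^+$ is more central than every $W_{l'}^-$. Lemma 4.1 handles the remaining nodes. ∎

Let $T_k(\cos\varphi)=\cos k\varphi$ be the Chebyshev polynomials. Since $T_{2k}=2T_k^2-1$, the polynomial $T_{2^j}$ has a scheme of width $2$ and depth $j+1$.

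**Lemma 4.8.** *Let $p$ be an integer, sufficiently large in terms of $I$. For every $m$ and every $\mathbf y\in[-1,1]^m$, there is $\tau\in[\tau_0,\tau_1]$ such that $|T_{2^{lp}}(\tau)-y_l|\le2\pi2^{-p}$ for all $1\le l\le m$.*

*Proof.* Start with an interval of length $2\pi2^{-p}$ inside $\arccos[\tau_0,\tau_1]$. On an interval of length $2\pi2^{-lp}$, the function $\cos(2^{lp}\varphi)$ takes the value $y_l$. Pass to a subinterval of length $2\pi2^{-(l+1)p}$ containing such a point, and repeat. The cosine of any point of the last interval is a suitable $\tau$. ∎

**Corollary 4.9.** *Fix $\beta>2/(\alpha_0-1)$, and let $\alpha$ increase through $I$.*

1. *For $L\in\{1,2\}$ and all large $n$, some connected simple multiplex with $L$ layers, bounded degree and at most $n$ nodes changes its most central node $2^{\Omega(n)}$ times. For $L=2$, it also changes its most central layer $2^{\Omega(n)}$ times.*
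2. *For $L\in\{1,2\}$ and every $m\ge2$, some connected simple multiplex with $L$ layers and $m^{O(1)}$ nodes has $m$ nodes that occupy the top $m$ positions in each of their $m!$ orders.*
3. *In every simple multiplex, two nodes or two layers exchange order at most $2^{O((n+L)^2)}$ times.*

*Proof.* (1) Apply Theorem 4.7 with $N=2$ and $F_1=T_{2^j}$. The network has bounded degree and $O(j)$ nodes. The polynomial alternates between $1$ and $-1$ at $\Omega(2^j)$ increasing points of $[\tau_0,\tau_1]$. The first values of $\alpha$ at which $\tau(\alpha)$ reaches these points are increasing too. Now use Theorem 4.7(2).

(2) Take $F_l=mT_{2^{lp}}$, where $p=O(\log m)$ satisfies Lemma 4.8 and $2\pi m2^{-p}\le1/4$. Given a permutation $\varpi$ of $\{1,\dots,m\}$, apply Lemma 4.8 with $y_l=\varpi(l)/m$. For some $\alpha\in I$ we get $|F_l(\tau(\alpha))-\varpi(l)|\le1/4$ for all $l$. Both parts of Theorem 4.7 then apply.

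(3) Suppose that the analytic function $\hat x_i-\hat x_j$ of Lemma 4.5 changes sign $M$ times. For a small regular value $\eta>0$, the equation $\hat x_i-\hat x_j=\eta$ has at least $M$ simple roots.

Take as unknowns $\alpha$ and the entries of $\log\hat{\mathbf x}$, $\alpha\log\hat{\mathbf x}$ and $\log\hat{\mathbf t}$. Impose the last equation, the fixed point equations, and the $n$ quadratic relations between the unknowns. This is a square system of degree at most three in the unknowns and in $2n+2L$ exponentials of linear forms. Since $\mathrm{Id}-\mathcal J$ is invertible, every simple root gives a nondegenerate solution. Theorem 2.3 bounds their number. The argument for layers is the same. ∎

### 4.4. The complexity of the ranking

Theorem 4.4 concerns one algorithm. The following statements apply to all algorithms.

**Theorem 4.10.** *Consider simple multiplexes as inputs.*

1. *Fix $I$ and $\beta>2/(\alpha_0-1)$. It is NP-hard to decide whether the most central node changes as $\alpha$ ranges over $I$.*
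2. *Fix admissible exponents. It is PosSLP-hard to decide whether one given node is more central than another. For rational exponents this problem is PosSLP-complete, under polynomial-time many-one reductions.*

*The hardness statements hold for connected inputs with one layer, and also with two layers. Both statements also hold for layers in place of nodes, with hardness already for $L=2$.*

*Proof.* (1) Take a 3-CNF formula with $m$ variables and $k\ge1$ clauses, each on three distinct variables. Represent its literals by $\pm y_l$, with $1$ meaning true, and put

$$
V(\mathbf y)=\sum_{\text{clauses }C}\ \prod_{\lambda\in C}(1-\lambda).
$$

This polynomial is multilinear. At a vertex of $[-1,1]^m$ it equals eight times the number of violated clauses. Its Lipschitz constant on the cube is at most $12k$.

Choose $p=O(\log(k+1))$ as in Lemma 4.8, with $24\pi k2^{-p}\le1$. Apply Theorem 4.7 to

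$$
F_1=4-V(T_{2^p},T_{2^{2p}},\dots,T_{2^{mp}}).
$$

If the formula is unsatisfiable, then $V\ge8$ on the whole cube. Hence $W_1^-$ is the unique most central node for every $\alpha\in I$.

If it is satisfiable, apply Lemma 4.8 to a satisfying assignment and to a falsifying one. This gives one value of $\alpha$ with $F_1\ge3$ and another with $F_1\le-3$. So the most central node changes. For $L=2$, the most central layer behaves in the same way in both cases.

(2) For hardness, let a program output the integer $Z$. Apply Theorem 4.7, with $I=[\alpha,\alpha+1]$, to the constant polynomial $F_1=2Z-1$.

For the converse reduction, consider the system (4.7). At its solution, its Jacobian is $\mathrm{Id}-\mathcal J$ multiplied on both sides by diagonal matrices. By Lemma 4.5, the inverse of this Jacobian has norm $(nL)^{O(1)}$, and the second derivatives of the system obey the same bound nearby. Hence there is a constant $C$ such that Newton's method, started within $(nL)^{-C}$ of the solution, has error at most $2^{-2^i}$ after $i$ steps.

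A rational starting point of this accuracy can be found in polynomial time, by iterating the contraction of Lemma 4.5 with rounding. Each Newton step takes polynomially many exact arithmetic operations, by Cramer's rule and division-free determinants [3].

The proof of Theorem 4.6 gives a lower bound $\delta=2^{-2^{C'(n+L)}}$ for nonzero differences $|\hat x_i-\hat x_j|$ and $|\hat t_\ell-\hat t_{\ell'}|$. This number can be computed by repeated squaring. After $O(n+L)$ Newton steps, the difference of interest is known to within $\delta/4$. It is positive exactly when its approximation exceeds $\delta/2$.

Carry numerators and denominators separately through the computation. The test then becomes the positivity of the product of one numerator and one denominator, which is an instance of PosSLP. ∎

## 5. Conclusions and future work

The power method of [18] approximates the $f$-eigenvector centrality at a rate independent of the network. We have shown that it can nevertheless report a wrong set of top nodes for exponentially many consecutive steps, on undirected, unweighted networks of bounded degree. For fixed rational exponents and a fixed number of layers, this is the worst case on such networks, up to the constant in the exponent. We have also shown that the stability of the ranking under changes of $\alpha$, observed on real data in [18], fails in general and is hard to verify.

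Two quantitative questions remain. For one or two layers, the largest number of exchanges between two nodes as $\alpha$ varies lies between $2^{\Omega(n)}$ and $2^{O(n^2)}$, and we have not closed this gap. Our degree bounds are also large and depend on the range of $\alpha$. It would be interesting to know whether exponential lower bounds hold for maximum degree three.
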